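\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{cite}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prob}[thm]{Problem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\co}{c_{\mathrm{obs}}}
\newcommand{\TOWER}{\mathsf{TOWER}}
\newcommand{\EXP}{\mathsf{EXPTIME}}

\title{Markov decision processes with observation costs: non-elementary lower bounds for exact policies and for the penalty scheme}
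\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study discounted Markov decision processes in which every observation is paid for and the action is held fixed between observations. Reisinger and Tam approximate the associated quasi-variational inequality by truncation and penalisation. We show that their scheme can require both the truncation time and the penalty parameter to be towers of exponentials of height $L-O(1)$, where $L$ is the number of states, before it selects an exactly optimal action. In an example with eight states, the truncation time must exceed $10^{155}$. No other algorithm avoids such growth. Deciding whether an action is optimal, or whether to inspect after a single step, is $\TOWER$-hard, and is $k$-$\EXP$-hard with $k+O(1)$ states. This holds with two actions, triangular transition matrices and discount factor $1/2$. For rational models whose transition matrices have real eigenvalues, we prove upper bounds that match the heights of these towers up to an additive constant. In contrast, for every rational model one can decide in exponential time whether the value is at least a given rational number.
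\end{abstract}

\section{Introduction}

In this article, we determine how hard it is to find an exactly optimal policy in the observation cost model (OCM) of Reisinger and Tam \cite{RT}. The controller of a Markov decision process (MDP) sees the state only at inspections, which are costly, and may change the action only at those times. We show that, in the worst case, each additional state adds one exponential to the difficulty of the problem.

Control with costly inspections goes back at least to \cite{AF}, and models with constant actions between inspections appear in treatment scheduling \cite{WSK} and self-triggered control \cite{HZ}. The data are a set $\X$ of $L$ states, a finite action set $A$, transition matrices $P_a$, reward vectors $r_a$, an observation cost $\co>0$ and a discount factor $\gamma\in(0,1)$. In \cite{RT}, the value function $v^n_{a,x}$ is indexed by the last observed state $x$, the action $a$ chosen there, and the time $n\geq1$ that has since elapsed. It is the bounded solution of the quasi-variational inequality (QVI)
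\begin{equation}\label{qvi}
\min\big\{v^n_a-(\C v)^n_a,\ v^n_a-(\M v)^n_a\big\}=0,\qquad n\geq 1,\ a\in A,
\end{equation}
where the continuation and inspection operators are
\[
(\C v)^n_a=P_a^nr_a+\gamma v^{n+1}_a,\qquad (\M v)^n_a=P_a^n\max_{b\in A}\,(r_b+\gamma v^1_b)-\co .
\]
We write $V=\max_a(r_a+\gamma v^1_a)\in\R^{\X}$ for the value just after an observation. The scheme of \cite{RT} forces an inspection at a truncation time $N$, and replaces the constraint $v\geq\M v$ by a penalty with parameter $\rho$. Reisinger and Tam establish its monotone convergence, and in their experiments it also locates the optimal policy quickly. We ask what can be guaranteed about the policy. The two simplest questions concern the first decisions after an observation.

\begin{prob}\label{prob:main}
Given an OCM with rational data, a state $x$ and an action $a$, decide:
\begin{itemize}
\item[\textup{(A)}] whether $a$ is optimal at $x$, that is, whether $r_{a,x}+\gamma v^1_{a,x}=V_x$;
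\item[\textup{(I)}] whether it is optimal to inspect one step after choosing $a$ at $x$, that is, whether $v^1_{a,x}=(\M v)^1_{a,x}$.
\end{itemize}
\end{prob}

Our upper bounds for these questions use the following assumption. It covers reversible chains, such as the reflected random walk in \cite{RT}. It also covers \emph{triangular} models, in which one ordering of the states makes every $P_a$ triangular. All of our examples are triangular.

\begin{ass}\label{ass:real}
For each $a\in A$, all eigenvalues of $P_a$ are real.
\end{ass}

The earlier results closest to ours fall into three groups.
\begin{itemize}
\item \emph{Approximation of the value.} Penalisation errors for switching systems are estimated in \cite{RZ}. For a model in which the action may change without an observation, Kapoor and Nair \cite{KN} bound the truncation error by $\co\gamma^N/(1-\gamma)$ and give a sufficient condition for a truncated policy to be optimal.
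\item \emph{Complexity of MDPs.} Fully observed discounted MDPs are solvable in polynomial time \cite{PT}, whereas general partially observed ones are undecidable \cite{MHC}. The analogue of (A) for a finite horizon written in binary is $\EXP$-complete \cite{BKNPS}. When the state is revealed at random times, the value problem for a horizon written in unary is $\mathsf{NP}$-complete \cite{Bovy}.
\item \emph{Linear recurrences.} Several questions on Markov chains and MDPs are at least as hard as the Positivity problem for linear recurrence sequences \cite{AAOW,PB}. Nearest to the OCM is the choice of a state-independent stopping time with prescribed mean, studied by Chatterjee and Doyen \cite{CD}. The difficulty in these results comes from non-real eigenvalues, which Assumption \ref{ass:real} excludes.
\end{itemize}
We are not aware of an earlier non-elementary lower bound for the OCM. Its source is the following feature of the model. A controller waiting for an expected gain of order $\delta$ per step to outweigh a fixed loss waits about $1/\delta$ steps. The discounted profit is then exponentially small in $1/\delta$, and can serve as the gain per step at another state.

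We prove the following results, where $\exp_k$ denotes the $k$-fold iterate of $t\mapsto2^t$.
\begin{itemize}
\item There are models with $L$ states and transition probabilities in $\frac14\Z$ in which the unique optimal waiting time at one state is finite and exceeds $\exp_{L-5}(2)$. In a similar model, the scheme of \cite{RT} selects a non-optimal action unless both $N$ and $\rho$ exceed $\exp_{L-6}(2)$ (Theorems \ref{thm:tower} and \ref{thm:scheme}).
\item Questions (A) and (I) are $\TOWER$-hard, and $k$-$\EXP$-hard for models with $k+O(1)$ states (Theorem \ref{thm:hard}). Hence, unconditionally, no algorithm answers them in time bounded by a tower of fixed height.
\item Under Assumption \ref{ass:real}, these heights are sharp up to an additive constant. In particular, (A) and (I) are $\TOWER$-complete, and lie in $(L+1)$-$\EXP$ for fixed $L$ (Theorem \ref{thm:upper}).
\item For all rational models and rational $\theta$, the question whether $V_x\geq\theta$ lies in $\EXP$ (Proposition \ref{prop:threshold}). It is thus provably easier than comparing the values of two actions.
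\end{itemize}
The lower bounds concern exact optimality. The value itself is approximated with error $O(\gamma^N+1/\rho)$ (Proposition \ref{prop:scheme}), and the wrong decisions in our examples lose very little of it. What fails is any elementary guarantee for the policy or for the inspection region $\{v=\M v\}$.

Section \ref{sec:form} eliminates the elapsed time from the QVI and from the scheme. Section \ref{sec:tower} contains the explicit examples. We prove hardness in Section \ref{sec:hard} and the upper bounds in Section \ref{sec:upper}.

\subsection{Notation and complexity classes}

The norm $\|\cdot\|$ is the maximum norm. Maxima, inequalities and the addition of scalars are applied to vectors componentwise. Rational data are written as fractions in binary, and $S$ is the length of the input. We set $\exp_0(t)=t$ and $\exp_{k+1}(t)=2^{\exp_k(t)}$. The class $k$-$\EXP$ consists of the problems decidable in time $\exp_k(\mathrm{poly}(S))$, and hardness for it refers to polynomial-time many-one reductions. A running time is \emph{elementary} if it is at most $\exp_k(S)$ for a fixed $k$. The class $\TOWER$ consists of the problems decidable in time $\exp_{p(S)}(1)$ with $p$ elementary, and hardness for it refers to elementary many-one reductions. By the time hierarchy theorem, no $\TOWER$-hard problem is decidable in elementary time. See \cite[Sections 3.1 and 4.1]{Sch}.

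\section{Problem formulation}\label{sec:form}

\subsection{Waiting times}

We first pass to an equation for $V$ alone, of the type used in \cite{WSK,HZ}. Let $h_a=(I-\gamma P_a)^{-1}r_a$. For $U\in\R^\X$, put $q^\infty_a(U)=h_a$ and
\begin{equation}\label{eq:q}
q^n_a(U)=\sum_{j<n}\gamma^jP_a^jr_a+\gamma^n(P_a^nU-\co)=h_a+(\gamma P_a)^n(U-h_a-\co).
\end{equation}
This is the payoff from holding $a$ for $n$ steps, inspecting, and then receiving $U$. Define
\[
\T U=\max_{a\in A}\ \max_{1\leq n\leq\infty}q^n_a(U).
\]
The maximum is attained because $q^n_a(U)\to h_a$, and $\T$ is a monotone $\gamma$-contraction. We abbreviate $q^n_{a,x}=q^n_{a,x}(V)$ and $q^*_{a,x}=\max_{1\le n\le\infty}q^n_{a,x}$.

\begin{prop}\label{prop:dp}
The QVI \eqref{qvi} has a unique bounded solution. It satisfies $r_a+\gamma v^1_a=q^*_a$, so that $V=\T V$. Question \textup{(A)} asks whether $q^*_{a,x}=V_x$, and question \textup{(I)} asks whether $q^1_{a,x}=q^*_{a,x}$.
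\end{prop}

\begin{proof}
The QVI reads $v=\max\{\C v,\M v\}$, and the right-hand side is a $\gamma$-contraction on bounded arrays. Put $\hat v^n_a=\sum_{j<n}\gamma^jP_a^jr_a+\gamma^nv^n_a$. Then $\hat v^n_a=\max\{\hat v^{n+1}_a,q^n_a\}$ and $\hat v^n_a\to h_a$, so $\hat v^1_a=q^*_a$. Finally, $q^*_a-q^1_a=\gamma(v-\M v)^1_a$.
\end{proof}

\begin{defn}
A \emph{schedule} $\pi$ assigns to each state $x$ an action $a_x$ and a waiting time $n_x\in\{1,2,\ldots,\infty\}$. Its value $V^\pi$ is the fixed point of $(\T^\pi U)_x=q^{n_x}_{a_x,x}(U)$. It is \emph{optimal} if $V^\pi=V$.
\end{defn}

We always have $V^\pi\leq V$. A schedule is optimal exactly when every pair $(a_x,n_x)$ attains the maximum in $(\T V)_x$, so optimal schedules exist.

\subsection{Truncation and penalisation}

We use the penalty function $t\mapsto t^+$ and the time boundary condition from the experiments in \cite{RT}.

\begin{prob}\label{prob:pen}
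Given $N\geq2$ and $\rho\geq0$, find $u=(u^n_a)_{1\leq n\leq N,\,a\in A}$ such that
\[
u^n_a-(\C u)^n_a-\rho\big((\M u)^n_a-u^n_a\big)^+=0\quad(n<N),\qquad u^N_a=(\M u)^N_a .
\]
\end{prob}

Define $\hat u$ from $u$ as $\hat v$ was defined from $v$, and let $U=\max_a\hat u^1_a$. The scheme \emph{selects} $a$ at $x$ if $\hat u^1_{a,x}=U_x$. Put $\Phi(s,t)=s+\frac{\rho}{1+\rho}(t-s)^+$. The error estimate below is a routine counterpart of those in \cite{RZ,KN}.

\begin{prop}\label{prop:scheme}
Problem \ref{prob:pen} has a unique solution. It satisfies $u\leq v$ and
\begin{equation}\label{eq:rec}
\hat u^N_a=q^N_a(U),\qquad \hat u^n_a=\Phi\big(\hat u^{n+1}_a,q^n_a(U)\big)\quad(n<N).
\end{equation}
In particular, $q^N_a(U)\leq\hat u^n_a\leq\max_{n\leq j\leq N}q^j_a(U)$. With $C_0=2\|r\|/(1-\gamma)+\co$,
\begin{equation}\label{eq:err}
0\leq q^*_a-\hat u^1_a\leq\frac{C_0}{(1-\gamma)^2}\Big(\frac1{1+\rho}+\gamma^N\Big).
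\end{equation}
\end{prop}

\begin{proof}
The only zero of $z\mapsto z-s-\rho(t-z)^+$ is $\Phi(s,t)$, so the equations for $n<N$ read $u=\Phi(\C u,\M u)$. The function $\Phi$ is non-decreasing in both arguments, commutes with increasing affine maps, and satisfies $\max\{s,t\}-\Phi(s,t)=(t-s)^+/(1+\rho)$. This gives \eqref{eq:rec}. It also shows that $u$ is the fixed point of a monotone $\gamma$-contraction which maps $v$ below itself, whence $u\leq v$.

Since $\|v\|\leq\|r\|/(1-\gamma)$, we have $\|\M v-\C v\|\leq C_0$. The errors $\varepsilon_n=\|v^n-u^n\|$ therefore satisfy $\varepsilon_N\leq C_0+\gamma\varepsilon_1$ and $\varepsilon_n\leq C_0/(1+\rho)+\gamma\max\{\varepsilon_{n+1},\varepsilon_1\}$ for $n<N$. Backward induction gives
\[
\varepsilon_n\leq\frac{C_0}{(1-\gamma)(1+\rho)}+\gamma^{N-n}C_0+\gamma\varepsilon_1 .
\]
As $q^*_a-\hat u^1_a=\gamma(v^1_a-u^1_a)$, the case $n=1$ yields \eqref{eq:err}.
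\end{proof}

\section{A tower of waiting times}\label{sec:tower}

\subsection{Coloured models}

Our constructions use states of two kinds. Prize states have fixed values, and the values of signal states carry the computation.

\begin{defn}\label{def:col}
A \emph{coloured model} has $A=\{0,1\}$, $\gamma=\frac12$ and $\co=1$. Each state is either a \emph{signal state} or a \emph{prize state} of colour $0$ or $1$, and the following hold for $a\in A$.
\begin{itemize}
\item At a prize state $y$ of colour $a$, the action $1-a$ earns a prize $g(y)\in\{0,\frac12,\frac32\}$ and leads to a state $z_a$. The model has no rewards other than these prizes.
\item The state $z_a$ is a prize state of colour $a$ with prize $\frac12$. It is absorbing under both actions.
\item The signal states and the prize states of colour $a$ together form a closed set for $P_a$.
\end{itemize}
\end{defn}

Let $W=V-1$ be the value net of the observation cost.

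\begin{lemma}\label{lem:col}
In a coloured model, $W_y=g(y)-\frac12$ at every prize state $y$. At every signal state $x$,
\begin{equation}\label{eq:sig}
q^n_{a,x}=2^{-n}(P_a^nW)_x,\qquad q^\infty_{a,x}=0 .
\end{equation}
\end{lemma}

\begin{proof}
Action $a$ earns nothing on the closed set in Definition \ref{def:col}, so \eqref{eq:sig} holds on that set. After its first non-zero reward, a path stays at $z_0$ or $z_1$. Its total discounted reward is thus at most $\frac32+\frac12$, and $W\leq1$. At a prize state $y$ of colour $a$ it follows that $q^*_{a,y}\leq\frac12$. A path starting at $y$ with action $1-a$ earns at most $g(y)+\frac12$, and this is attained by never inspecting. Hence $V_y=g(y)+\frac12$.
\end{proof}

\subsection{An explicit example}

Fix integers $k\geq1$ and $D\geq2$. Consider the coloured model with prize states $z_0,z_1,b_0,b_1$ and signal states $x_1,\ldots,x_k$ whose transitions are as follows. Distributions are written as formal sums.
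\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||l|l|c|}
\hline
state & next state under $a$ & next state under $1-a$ & prize\\
\hline
$z_a$ & $z_a$ & $z_a$ & $\frac12$\\
$b_a$ & $\frac12b_a+\frac12z_a$ & $z_a$ & $\frac32$\\
$x_1$, with $a=1$ & $\frac12x_1+\frac1{2D}b_1+\frac{D-1}{2D}z_1$ & $\frac12x_1+\frac12z_0$ & \\
$x_j$, $j\geq2$, with $a\equiv j \pmod 2$ & $\frac12x_j+\frac14x_{j-1}+\frac14b_a$ & $\frac12x_j+\frac12z_{1-a}$ & \\
\hline
\end{tabular}
\end{center}
The model is triangular and has $k+4$ states. Define integers $D_j\geq\exp_{j-1}(D)$ by
\begin{equation}\label{eq:D}
D_1=D,\qquad D_{j+1}=2D_j\big(4^{D_j+1}-1\big).
\end{equation}

\begin{thm}\label{thm:tower}
In this model, $V_{x_j}=2/D_{j+1}$ for $1\leq j\leq k$. Every optimal schedule has waiting time exactly $D_j+1$ at $x_j$.
\end{thm}

\begin{proof}
We use induction on $j$. Write $\delta_j=V_{x_j}$ and let $a\equiv j\pmod2$. By Lemma \ref{lem:col}, $W$ is $0$ at $z_0,z_1$ and $1$ at $b_0,b_1$, and $\delta_j\leq\frac12$. Thus $q^n_{1-a,x_j}=4^{-n}(\delta_j-1)<0$.

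After $n$ steps of action $a$ from $x_j$, the chain is still at $x_j$ with probability $2^{-n}$. If $j=1$, it is at $b_1$ with probability $n2^{-n}/D$. If $j\geq2$, it is at each of $x_{j-1}$ and $b_a$ with probability $n2^{-n}/2$, and $W_{x_{j-1}}+W_{b_a}=\delta_{j-1}=2/D_j$. In both cases
\[
q^n_{a,x_j}=4^{-n}\Big(\delta_j-1+\frac n{D_j}\Big).
\]
The inequality $q^n_{a,x_j}\leq\delta_j$ is therefore equivalent to
\begin{equation}\label{eq:frac}
\frac{n-D_j}{D_j(4^n-1)}\leq\delta_j,
\end{equation}
with equality in one exactly when there is equality in the other. In particular $\delta_j>0$. So an optimal pair at $x_j$ consists of the action $a$ and a finite $n$ maximising the left-hand side of \eqref{eq:frac}. That side is positive only for $n>D_j$, and in this range it is more than halved when $n$ increases by one. Hence $n=D_j+1$ and $\delta_j=2/D_{j+1}$.
\end{proof}

\subsection{A lower bound for the penalty scheme}

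Let $a\equiv k+1\pmod 2$, and add one state $y$ to the example. At $y$, action $a$ earns $0$ and leads to $\frac14x_k+\frac34b_a$, while action $1-a$ earns $\frac14$ and leads to $z_{1-a}$. No transition enters $y$, so the values of the other states are unchanged. The model is triangular and has $L=k+5$ states.

\begin{thm}\label{thm:scheme}
In this model, $a$ is the only optimal action at $y$. If the solution of Problem \ref{prob:pen} selects $a$ at $y$, then
\[
N>2D_k\geq\exp_{L-6}(D)\qquad\text{and}\qquad\rho>4^{D_k}\geq\exp_{L-5}(D).
\]
\end{thm}

\begin{proof}
Under action $a$, each of $x_k$ and $b_a$ stays put with probability $\frac12$ and otherwise moves to $z_a$. For any vector $U$, therefore,
\begin{align*}
q^n_{a,y}(U)&=4^{1-n}\,\frac{(U_{x_k}-1)+3(U_{b_a}-1)}8+2^{-n}(1-2^{1-n})(U_{z_a}-1),\\
q^n_{1-a,y}(U)&=\tfrac14+2^{-n}(U_{z_{1-a}}-1).
\end{align*}
Taking $U=V$ gives $q^*_{a,y}=\frac14+\delta_k/8>\frac14=q^*_{1-a,y}$.

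Now let $U\leq V$ come from the scheme, and put $\eta=1/(2^N-1)\leq\frac13$. At $z\in\{z_0,z_1\}$, the two actions give $q^n(U)=2^{-n}(U_z-1)$ and $q^n(U)=1+2^{-n}(U_z-2)$. The second is the larger and increases with $n$. By Proposition \ref{prop:scheme}, $U_z=1+2^{-N}(U_z-2)$, that is, $U_z=1-\eta$. At $b_a$, action $a$ gives at most $\frac12$, and action $1-a$ gives $1$ more than at $z_a$. Hence $U_{b_a}\leq2-\eta$.

It follows that $q^n_{a,y}(U)\leq4^{1-n}\omega$, where $\omega=(2+\delta_k-3\eta)/8\geq\frac18$. By \eqref{eq:rec},
\[
\hat u^1_{a,y}\leq\Phi(\omega/4,\omega)\leq\omega-\frac3{32(1+\rho)},\qquad
\hat u^1_{1-a,y}\geq q^N_{1-a,y}(U)\geq\frac14-\frac\eta4 .
\]
If $a$ is selected, these inequalities force
\[
\delta_k\geq\frac1{2^N-1}+\frac3{4(1+\rho)}.
\]
Both bounds follow, since $1/\delta_k=D_k(4^{D_k+1}-1)\geq4^{D_k+1}$.
\end{proof}

\begin{rem}
For $D=2$, all probabilities and rewards lie in $\frac14\Z$, and we have $D_2=252$ and $D_3=504\,(4^{253}-1)>10^{155}$. With seven states the scheme needs $\rho>4^{252}$, whatever $N$ is. With eight states it needs $N>10^{155}$, whatever $\rho$ is.
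\end{rem}

\section{Hardness of the first decision}\label{sec:hard}

Long waiting times alone do not make Problem \ref{prob:main} hard, since we have just solved the example by hand. To prove hardness we must make the values carry out a computation. The obstacle is that the value of a state is monotone and convex in the values of its successors, so values cannot be subtracted from one another. We first build an exponentiation gate within this constraint. We then encode an entire computation in one sum $t$ of powers of $4$ that the gate can produce. The outcome is read off from the parity of the integer nearest to $1/t$.

\subsection{Computing with values}

We enlarge coloured models by adding states that cannot be reached from the old ones, so old values never change. Each addition below also preserves triangularity. To begin with, add prize states $b_a^+$ and $b_a^-$ of each colour $a$, with prizes $\frac32$ and $0$, which lead to $z_a$ under both actions. Their net values $W$ are $1$ and $-\frac12$.

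\begin{defn}
A number $\zeta\geq0$ is \emph{available to} $a\in A$ if $V_x=\kappa\zeta$ for a known rational $\kappa>0$ and a signal state $x$ which action $a$ sends to $z_a$. A number is \emph{admissible for} $a$ if it has the form $\lambda=\alpha_0+\sum_{i\geq1}\alpha_i\zeta_i$, where the $\zeta_i$ are available to $a$, the $\alpha_i$ are known rationals, and $\alpha_i\geq0$ for $i\geq1$.
\end{defn}

For such a $\lambda$, we can write down a non-negative rational measure $\mu$ with
\begin{equation}\label{eq:mu}
\sum_y\mu(y)W_y=\lambda,
\end{equation}
supported on states which action $a$ sends to $z_a$. Indeed, for each $i\geq1$ place mass $\alpha_i/\kappa_i$ on the state carrying $\zeta_i$, and the same mass on $b_a^+$. Then add mass $\alpha_0$ on $b_a^+$ if $\alpha_0\geq0$, and mass $2|\alpha_0|$ on $b_a^-$ otherwise.

\begin{lemma}\label{lem:gate}
Let $\lambda_0,\lambda_1,\lambda_2$ be admissible for $a$. By adding four states, one can make
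\[
\sup_{n\geq0}\ 4^{-n}\Big(\lambda_0+n\lambda_1+\binom n2\lambda_2\Big)
\]
available to $1-a$. The new transition probabilities and the new factor $\kappa$ are computable in polynomial time from the given coefficients and factors.
\end{lemma}

\begin{proof}
Let $\mu_j$ represent $\lambda_j$ as in \eqref{eq:mu}. Choose a rational $\varepsilon>0$ for which each $\varepsilon2^j\mu_j$ has mass at most $\frac14$. Add a signal state $x$, and prize states $e_0,e_1,e_2$ of colour $a$ with prize $\frac12$, so that $W_{e_j}=0$. From $x$, action $1-a$ leads to $z_{1-a}$ and action $a$ leads to $e_0$. Under action $a$, the state $e_j$ stays put with probability $\frac12$, moves to $e_{j+1}$ with probability $\frac14$ if $j<2$, and moves to each $y$ in the support of $\mu_j$ with probability $\varepsilon2^j\mu_j(y)$. The remaining probability goes to $z_a$.

Started from $x$ under $a$, the chain is at $e_j$ at time $n+1$ with probability $\binom nj2^{-n-j}$. It spends at most one step in the supports of the $\mu_j$. By \eqref{eq:sig}, $q^1_{a,x}=0$ and
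\[
q^{n+2}_{a,x}=\frac\varepsilon4\,4^{-n}\sum_{j=0}^2\binom nj\lambda_j,\qquad n\geq0.
\]
These terms tend to $0$, and $q^*_{1-a,x}=0$. Thus $V_x$ is $\varepsilon/4$ times the required supremum.
\end{proof}

Taking $\lambda_0=\zeta$ and $\lambda_1=\lambda_2=0$ makes an available number $\zeta$ available to the other action. At the price of four more states per number, we may therefore omit the action from the terminology.

\begin{lemma}\label{lem:exp}
Let $s\in(0,\frac14]$ and $w\in[0,\frac12]$ be admissible, and suppose that $p=(1-w)/s$ is an integer. Then one application of Lemma \ref{lem:gate} makes $4^{-p}$ available.
\end{lemma}

\begin{proof}
The numbers $\lambda_0=2w-1$, $\lambda_1=4s+2w-2$ and $\lambda_2=4s$ are admissible, and
\[
\lambda_0+n\lambda_1+\binom n2\lambda_2=1+2s(n+1)(n-p).
\]
At $n=p$ this equals $1$. For $0\leq n<p$ it is non-positive, because $(n+1)(p-n)\geq p$ and $2sp\geq1$. For $n=p+i$ with $i\geq1$, the bounds $sp\leq1$ and $s\leq\frac14$ show that it is at most
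\[
1+2i+\frac{i(i+1)}2\leq1+3i+9\binom i2\leq4^i .
\]
The supremum in Lemma \ref{lem:gate} is therefore exactly $4^{-p}$.
\end{proof}

\subsection{Encoding a computation in a reciprocal}

The two lemmas below adapt known ideas. The encoding of computations by carry-free addition follows Jones and Matiyasevich \cite{JM}. Reading combinatorial data from the digits of one large quotient is standard for arithmetic terms, see for example \cite{Maz}. The difficulty of division for sparse polynomials and for iterated powers of two appears in \cite{Pla,MUW}, and offsets are used to remove subtraction in \cite{BKNPS}. The additional requirement here is that every exponent has the form allowed by Lemma \ref{lem:exp}.

Let $\Sigma$ be an alphabet with at least two letters, including a blank $\square$, and let $f:\Sigma^3\to\Sigma$ satisfy $f(\square,\square,\square)=\square$. The cellular automaton $f$ acts on $\Sigma^\Z$ by applying $f$ to each cell and its two neighbours. A word $\sigma_1\cdots\sigma_\nu$, surrounded by blanks, \emph{dies within $j$ steps} if the configuration after $j$ steps is entirely blank. Fix such a word and an even integer $m\geq\max\{\nu,4\}$, and put
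\[
Y=2^{4m},\qquad M=2m^2,\qquad Q=2^M,\qquad T=\Sigma^3\cup\{*\}.
\]
We use non-negative integer unknowns $\xi=(\xi_\tau)_{\tau\in T}$, with sum $|\xi|$. Let $p_1,p_2,p_3:\Sigma^3\to\Sigma$ be the projections. For $\varphi\in\{p_1,p_2,p_3,f\}$ and a letter $\alpha\neq\square$, write
\[
[\varphi]_\alpha=\sum_{\tau\in\Sigma^3:\ \varphi(\tau)=\alpha}\xi_\tau,\qquad I_\alpha=\sum_{1\leq i\leq\nu:\ \sigma_i=\alpha}2^i .
\]
Consider the system
\begin{gather}
|\xi|=Q-1,\qquad\xi_*=1,\label{sys1}\\
[p_1]_\alpha=2[p_2]_\alpha,\qquad[p_2]_\alpha=2[p_3]_\alpha,\qquad[p_3]_\alpha=I_\alpha\xi_*+Y[f]_\alpha\qquad(\alpha\neq\square).\label{sys2}
\end{gather}

\begin{lemma}\label{lem:ca}
The sum of the multinomial coefficients $\binom{|\xi|}{\xi}$ over all solutions of \eqref{sys1}--\eqref{sys2} is odd if and only if the word dies within $m/2$ steps.
\end{lemma}

\begin{proof}
Extend the word to a sequence $(\sigma_i)_{i\in\Z}$ by
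\begin{equation}\label{eq:helix}
\sigma_i=\square\quad(i\leq0\ \text{ or }\ \nu<i\leq4m),\qquad\sigma_{i+4m}=f(\sigma_{i-2},\sigma_{i-1},\sigma_i)\quad(i\geq1).
\end{equation}
Call the positions $4mj+1,\ldots,4m(j+1)$ row $j$. By induction on $j\leq m/2$, row $j$ contains the configuration after $j$ steps, shifted $j$ places to the right, and it is blank outside its first $\nu+2j\leq2m$ places. Row $m/2$ starts at position $M+1$ and is preceded by at least three blanks. Hence the word dies within $m/2$ steps exactly when $\sigma_i=\square$ for all $i\geq M-2$.

By Kummer's theorem, $\binom{|\xi|}{\xi}$ is odd exactly when no two of the $\xi_\tau$ have a binary digit $1$ in the same position. The vectors with this property that satisfy \eqref{sys1} correspond bijectively to the sequences $\tau_1,\ldots,\tau_{M-1}\in\Sigma^3$, through $\xi_\tau=\sum_{i:\tau_i=\tau}2^i$. Set $\tau_i=(\square,\square,\square)$ for all other $i\in\Z$. Then $[\varphi]_\alpha=\sum_{i:\varphi(\tau_i)=\alpha}2^i$.

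Put $\sigma'_i=p_3(\tau_i)$ and compare binary digits. The first two families in \eqref{sys2} say that $\tau_i=(\sigma'_{i-2},\sigma'_{i-1},\sigma'_i)$ for all $i\in\Z$. Since $I_\alpha<Y$, the third then says that $\sigma'$ extends the given word and obeys \eqref{eq:helix}, that is, $\sigma'=\sigma$. So at most one solution has an odd coefficient. There is one exactly when $(\sigma_{i-2},\sigma_{i-1},\sigma_i)$ is blank for every $i\geq M$.
\end{proof}

Let $d=3|\Sigma|-2$. Write the equations \eqref{sys2} as $\sum_\tau\ell_{i\tau}\xi_\tau=0$ for $1\leq i<d$, and put $\ell_{0\tau}=0$. Each $\ell_{i\tau}$ has the form $\ell'+\ell''Y$, where the integers $\ell',\ell''$ do not depend on $m$ and have modulus at most $2^{\nu+1}$. Set
\[
G=2^{\nu+1}(1+Y),\qquad J=Q^2,\qquad E=QJ^d,
\]
and, with one further index $\circ$,
\begin{equation}\label{eq:beta}
\beta_\tau=\sum_{i=0}^{d-1}\big(\ell_{i\tau}+G+G\,\mathbf 1_{\{\tau=*\}}\big)J^i\quad(\tau\in T),\qquad\beta_\circ=J^d+G\sum_{i=0}^{d-1}J^i .
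\end{equation}
The offset $G$ makes each $\beta_\tau$ a polynomial in $Y$ and $J$ with non-negative coefficients. We have $8G\leq2^{5m+5}<Q$, and therefore $0\leq\beta_\tau<J^d\leq\beta_\circ\leq2J^d$ for $\tau\in T$. Finally, let
\begin{equation}\label{eq:t}
t=\sum_{\tau\in T\cup\{\circ\}}4^{-E^2(E-\beta_\tau)} .
\end{equation}

\begin{lemma}\label{lem:recip}
The number $1/t$ lies within $\frac18$ of an integer $K$, and $K$ is odd if and only if the word dies within $m/2$ steps.
\end{lemma}

\begin{proof}
Put $Z=4^{-E^2}$, $n_\circ=E-\beta_\circ$, and $n_\tau=\beta_\circ-\beta_\tau\geq1$ for $\tau\in T$. Then $t=Z^{n_\circ}(1+\sum_{\tau\in T}Z^{n_\tau})$. Expand
\[
\Big(1+\sum_{\tau\in T}z^{n_\tau}\Big)^{-1}=\sum_{j\geq0}c_jz^j,\qquad c_j=\sum_{\xi:\ \sum_\tau\xi_\tau n_\tau=j}(-1)^{|\xi|}\binom{|\xi|}{\xi}.
\]
The recurrence $c_j=-\sum_\tau c_{j-n_\tau}$ gives $|c_j|\leq|T|^j$. Let $K=\sum_{j\leq n_\circ}c_jZ^{j-n_\circ}$, which is an integer with the parity of $c_{n_\circ}$. Since $n_\circ<E$ and $|T|\leq2^E$,
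\[
|1/t-K|\leq2|T|^{n_\circ+1}Z\leq2^{1-E^2}\leq\tfrac18 .
\]

By Lemma \ref{lem:ca}, it remains to show that $\sum_\tau\xi_\tau n_\tau=n_\circ$ is equivalent to \eqref{sys1}--\eqref{sys2}. Put $X=|\xi|+1$. By \eqref{eq:beta}, the equation reads
\begin{equation}\label{eq:pack}
(X-Q)J^d=\sum_{i=0}^{d-1}F_iJ^i,\qquad F_i=\sum_\tau\ell_{i\tau}\xi_\tau+G(\xi_*-1).
\end{equation}
It clearly follows from \eqref{sys1}--\eqref{sys2}. Conversely, suppose that \eqref{eq:pack} holds. As $|F_i|\leq2GX$, we get $|X-Q|\leq4GX/J\leq X/2$. Hence $X\leq2Q$, and then $|X-Q|\leq8G/Q<1$. Thus $X=Q$ and $|F_i|\leq2GQ<J$. Reducing \eqref{eq:pack} modulo successive powers of $J$ gives $F_i=0$ for every $i$. The case $i=0$ gives $\xi_*=1$, and the other cases then give \eqref{sys2}.
\end{proof}

\subsection{The reduction}

\begin{prop}\label{prop:red}
For each $f$ as above there is a constant $C_f$ with the following property. Given a word $\sigma_1\cdots\sigma_\nu$ and integers $k\geq1$, $D\geq\max\{\nu,2\}$, let $m=4^{D_{k+1}}$, with $D_{k+1}$ as in \eqref{eq:D}. In time polynomial in $k+\nu+\log D$, one can construct a triangular coloured model with at most $k+C_f$ states, including states $y$ and $y'$, such that the following are equivalent:
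\begin{itemize}
\item the word dies within $m/2$ steps;
\item the answer to \textup{(A)} for the state $y$ and the action $0$ is yes;
\item the answer to \textup{(I)} for the state $y'$ and the action $0$ is yes.
\end{itemize}
\end{prop}

\begin{proof}
Start from the model of Theorem \ref{thm:tower}. At $x_k$, let the non-optimal action $a\equiv k+1\pmod2$ lead directly to $z_a$. Its value is still $0$, so $V$ is unchanged, and $1/D_{k+1}$ is now available. We apply Lemma \ref{lem:exp} in three rounds.
\begin{enumerate}
\item With $w=0$, and $s=1/D_{k+1}$ or $s=1/(2D_{k+1})$, we obtain $1/m$ and $1/m^2$.
\item For $1\leq i\leq6d+3$ and $j\in\{0,1\}$, take $s=1/(im^2)$ and $w=2j/(im)$. We obtain $4^{-(im^2-2jm)}=Y^jQ^{-i}$.
\item For $\tau\in T\cup\{\circ\}$, take $s=E^{-3}=Q^{-(6d+3)}$ and $w=\beta_\tau/E\leq2/Q$. By \eqref{eq:beta}, $w$ is a combination of numbers from the second round, with known non-negative integer coefficients of $O(\nu)$ bits. We obtain $4^{-E^2(E-\beta_\tau)}$.
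\end{enumerate}
The number $t$ in \eqref{eq:t} is now admissible. Put
\[
\psi(n)=2^{-n}\big((n+\tfrac12)t-1\big),\qquad\Psi_j=\sup_{n\geq0}\psi(2n+j),\quad j\in\{0,1\}.
\]
Lemma \ref{lem:gate}, with $\lambda_0=2^{-j}((j+\frac12)t-1)$, $\lambda_1=2^{1-j}t$ and $\lambda_2=0$, makes $\Psi_j$ available. We have
\[
\psi(n+1)-\psi(n)=2^{-n-1}t\,\big(1/t+\tfrac12-n\big).
\]
By Lemma \ref{lem:recip}, $\psi$ increases strictly up to $n=K+1$, and then decreases strictly to $0$. Hence $\Psi_0>\Psi_1$ if the word dies within $m/2$ steps, and $\Psi_0<\Psi_1$ otherwise.

Let $\mu_{a,j}$ represent $\Psi_j$ for the action $a$, as in \eqref{eq:mu}. Choose a rational $\varepsilon>0$ so that each $\varepsilon\mu_{a,j}$ has mass at most $\frac14$. We add signal states $y,y'$ and a prize state $e$ of colour $0$ with prize $\frac12$. Under action $a$, any probability not yet assigned by Definition \ref{def:col} or below goes to $z_a$.

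From $y$, action $a$ moves according to $\varepsilon\mu_{a,a}$. Then $q^*_{a,y}=\varepsilon\Psi_a/2$. From $y'$, action $0$ moves according to $\varepsilon\mu_{0,0}+\frac12e$, and from $e$ it moves according to $4\varepsilon\mu_{0,1}$. Then
\[
q^1_{0,y'}=\varepsilon\Psi_0/2,\qquad q^2_{0,y'}=\varepsilon\Psi_1/2,\qquad q^n_{0,y'}=0\quad(n\geq3).
\]
The equivalences follow from Proposition \ref{prop:dp}.

The number of applications of Lemma \ref{lem:gate} depends only on $f$, and their coefficients have $O(\nu)$ bits. The numbers $m$, $Q$, $E$ and $t$ are never written down. This gives the bounds on the number of states and on the running time.
\end{proof}

\begin{thm}\label{thm:hard}
Consider triangular models with two actions, $\gamma=\frac12$, $\co=1$ and rewards in $\{0,\frac12,\frac32\}$. For these models, questions \textup{(A)} and \textup{(I)} are $\TOWER$-hard. Moreover, there is an absolute constant $C$ such that, for every $k\geq1$, both questions are $k$-$\EXP$-hard for such models with at most $k+C$ states.
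\end{thm}

\begin{proof}
Fix a one-tape universal Turing machine with polynomial overhead, which erases its tape and halts if the simulated machine accepts, and otherwise runs forever. Its configurations evolve under a cellular automaton $f$, with the control state stored in the cell under the head. We let the head disappear on halting. For each deterministic machine there is then a constant $p$ with the following property. From an input of length $n$ we can compute, in polynomial time, a word that dies within $(\vartheta+n+2)^p$ steps if the machine accepts in $\vartheta$ steps, and that never dies if it rejects. Let $\nu$ be the length of this word.

Suppose that the machine halts on this input within $\exp_k(D_0)$ steps. Take the least $D\geq\max\{D_0,n,\nu,2\}$ such that $(3z)^p\leq4^z/2$ for all $z\geq D$. Since $D_{k+1}\geq\exp_k(D)$, the input is accepted exactly when the word dies within $4^{D_{k+1}}/2$ steps. Proposition \ref{prop:red} applies, with $C=C_f$. For a language in $k$-$\EXP$, the number $D_0$ is polynomial in $n$ and the reduction takes polynomial time. For a language in $\TOWER$, we take $D_0=1$ and $k$ elementary in $n$, and the reduction is elementary.
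\end{proof}

\section{Matching upper bounds}\label{sec:upper}

In this section the data are rational, and $A$ and $\gamma$ are arbitrary. Let $B$ be a common denominator of $\gamma$, $\co$ and the entries of all $\gamma P_a$ and $h_a$, chosen so that
\[
B\geq\max\Big\{L+1,\ \frac{2\|r\|+\co}{1-\gamma}\Big\}.
\]
Such a $B$ can be computed with $\log B\leq\mathrm{poly}(S)$. Since $1-\gamma\geq1/B$, we have $\gamma^{B^2}\leq e^{-B}\leq1/B$. Every schedule satisfies $\|V^\pi\|\leq(\|r\|+\gamma\co)/(1-\gamma)$, and hence
\begin{equation}\label{eq:B}
\|V^\pi-h_a\|+\co\leq B .
\end{equation}

\subsection{Comparing the value with a threshold}

Call a schedule \emph{$n$-bounded} if all of its finite waiting times are at most $n$. Let $\pi|n$ be obtained from $\pi$ by replacing each waiting time above $n$ with $\infty$.

\begin{lemma}\label{lem:cut}
Let $n\geq1$.
\begin{itemize}
\item[\textup{(a)}] If $\pi$ is $n$-bounded, the entries of $V^\pi$ have a common denominator $\Delta\leq B^{3Ln}$.
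\item[\textup{(b)}] If $\pi$ is optimal and has no waiting time strictly between $n$ and $n'>n$, then $\|V-V^{\pi|n}\|\leq B^2\gamma^{n'}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:q}, the non-singular linear system $U-\T^\pi U=0$ has integer coefficients after multiplication by $B^{n+1}$. The absolute row sums of its matrix are then at most $2B^{n+1}\leq B^{3n}$. Apply Cramer's rule.

(b) By \eqref{eq:q} and \eqref{eq:B}, $\|V-\T^{\pi|n}V\|=\|\T^\pi V-\T^{\pi|n}V\|\leq B\gamma^{n'}$. The claim follows because $\T^{\pi|n}$ is a $\gamma$-contraction and $1-\gamma\geq1/B$.
\end{proof}

The next result does not need Assumption \ref{ass:real}. It concerns only the non-strict inequality.

\begin{prop}\label{prop:threshold}
Given a rational model, a state $x$ and a rational $\theta$, one can decide whether $V_x\geq\theta$ in time $2^{\mathrm{poly}(S)}$.
\end{prop}

\begin{proof}
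Choose $B$ so that also $B\theta\in\Z$, and put $R=6LB^2$. Let $\pi$ be optimal. One of the $L+1$ intervals $(R^j,R^{j+1}]$, $0\leq j\leq L$, contains none of its waiting times. For $n=R^j$, Lemma \ref{lem:cut}(b) gives
\[
V_x-V^{\pi|n}_x<B^2\gamma^{Rn}\leq B^{2-6Ln}\leq B^{-3Ln-1}.
\]
If $V^{\pi|n}_x<\theta$, then $\theta-V^{\pi|n}_x\geq B^{-3Ln-1}$ by Lemma \ref{lem:cut}(a), and so $V_x<\theta$. Thus $V_x\geq\theta$ exactly when some $R^L$-bounded schedule has value at least $\theta$ at $x$. There are $2^{\mathrm{poly}(S)}$ such schedules, and each can be evaluated exactly in time $2^{\mathrm{poly}(S)}$.
\end{proof}

\subsection{Models with real eigenvalues}

It is well known that a linear recurrence sequence with real characteristic roots eventually has constant sign along the even indices and along the odd indices. We need a quantitative form of this fact, which we derive from Newton's interpolation formula, as in Putzer's method \cite{Put}.

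\begin{lemma}\label{lem:sign}
Let the integers $(y_l)_{l\geq0}$ satisfy a linear recurrence whose characteristic polynomial is monic, has integer coefficients and degree $1\le d\leq B$, and has all its roots in $[-B,B]$. Suppose that $|y_l|\leq HB^l$ for an integer $H\geq1$. Then each of the signs $-,0,+$ that occurs for some $l\geq1$ occurs for some $1\leq l\leq(B^{10d}H)^{d!}$.
\end{lemma}

\begin{proof}
Fix $\epsilon\in\{1,2\}$ and let $y'_l=y_{2l+\epsilon}$. Let $0\leq\lambda_1\leq\cdots\leq\lambda_d\leq B^2$ be the squares of the roots, and let $\mathsf S$ be the shift operator. Then $\prod_i(\mathsf S-\lambda_i)$ annihilates $y'$. Interpolating $z^l$ at the $\lambda_i$ gives, for $l\geq d$,
\[
y'_l=\sum_{j=1}^d\alpha_j\phi_j(l),\qquad\alpha_j=\Big(\prod_{i<j}(\mathsf S-\lambda_i)\,y'\Big)_0,\qquad\phi_j(l)=\mathsf h_{l-j+1}(\lambda_1,\ldots,\lambda_j),
\]
where $\mathsf h_p$ is the complete homogeneous symmetric polynomial of degree $p$. Each $\alpha_j$ is an algebraic integer of degree at most $d!$. Its conjugates have modulus at most $HB^2(2B^2)^{j-1}\leq\Omega$, where $\Omega=HB^{3d}$. The product of the conjugates is an integer, so $\alpha_j=0$ or $|\alpha_j|\geq\Omega^{1-d!}$.

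For $i\leq j<d$ we have
\[
\partial_i\mathsf h_p(\lambda_1,\ldots,\lambda_j)=\mathsf h_{p-1}(\lambda_1,\ldots,\lambda_j,\lambda_i)\leq\mathsf h_{p-1}(\lambda_1,\ldots,\lambda_{j+1}).
\]
Euler's identity for homogeneous functions now gives $(l-j+1)\phi_j(l)\leq B^3\phi_{j+1}(l)$. For $l\geq l_0=d+3B^3\Omega^{d!}$, it follows that $\phi_j(l)\leq\phi_{j+1}(l)/(3\Omega^{d!})$.

If all $\alpha_j$ vanish, then $y'_l=0$ for $l\geq l_0$. Otherwise, let $i$ be the largest index with $\alpha_i\neq0$. For $l\geq l_0$,
\[
\sum_{j<i}|\alpha_j|\phi_j(l)\leq\tfrac12\Omega^{1-d!}\phi_i(l)\leq\tfrac12|\alpha_i|\phi_i(l).
\]
So for all $l\geq l_0$, the term $y'_l$ has the sign of $\alpha_i$ if $\lambda_i>0$, and vanishes if $\lambda_i=0$. Every sign of the original sequence at a positive index thus occurs at a positive index at most $2l_0+2\leq B^6\Omega^{d!}\leq(B^{10d}H)^{d!}$.
\end{proof}

Define
\[
\Gamma=15\,(L+2)!\,\lceil\log_2B\rceil,\qquad\Lambda(n)=2^{\Gamma n}.
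\]
In general $\Gamma\leq2^{\mathrm{poly}(S)}$, and $\Gamma\leq\mathrm{poly}(S)$ when $L$ is fixed.

\begin{lemma}\label{lem:gap}
Suppose that Assumption \ref{ass:real} holds. Let $U$ be the value of an $n$-bounded schedule. Fix $a$ and $x$, and let $\theta$ be one of $U_x$, $q^1_{a,x}(U)$ and $q^\infty_{a,x}(U)$. Each sign taken by $q^l_{a,x}(U)-\theta$ for $1\leq l<\infty$ is taken for some $1\le l\leq\Lambda(n)$. If the positive sign occurs, then $\max_lq^l_{a,x}(U)-\theta\geq B^2\gamma^{\Lambda(n)}$.
\end{lemma}

\begin{proof}
Take $\Delta$ from Lemma \ref{lem:cut}(a), and put $y_l=\Delta B^{l+2}(q^l_{a,x}(U)-\theta)$ for $l\geq0$. By \eqref{eq:q}, these are integers. They satisfy the recurrence with characteristic polynomial $(z-B)\det(zI-B\gamma P_a)$, of degree $d=L+1$. By \eqref{eq:B}, $|y_l|\leq2\Delta B^{l+3}\leq B^{3Ln+4}B^l$. Since $10d+3Ln+4\leq14dn$, Lemma \ref{lem:sign} shows that each sign is taken for some $l\leq\bar l$, where $\bar l=B^{14(L+2)!\,n}\leq\Lambda(n)$.

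A positive difference with $l\leq\bar l$ is at least $B^{-\bar l-3Ln-2}$. This is at least $B^2\gamma^{\Lambda(n)}$, because $\gamma^{B^2}\leq1/B$ and $B^2(\bar l+3Ln+4)\leq B^3\bar l\leq\Lambda(n)$.
\end{proof}

\begin{thm}\label{thm:upper}
The following hold for rational models satisfying Assumption \ref{ass:real}.
\begin{itemize}
\item[\textup{(a)}] There is an optimal schedule whose finite waiting times are at most $\exp_L(2\Gamma)$.
\item[\textup{(b)}] Questions \textup{(A)} and \textup{(I)} are $\TOWER$-complete. For fixed $L$, they lie in $(L+1)$-$\EXP$.
\item[\textup{(c)}] If $N,\rho\geq\exp_{L+3}(2\Gamma)$, then every action selected by the solution of Problem \ref{prob:pen} is optimal.
\end{itemize}
\end{thm}

\begin{proof}
Put $n_0=1$ and $n_{j+1}=\Lambda(n_j)$. Since $2\Gamma\leq2^\Gamma$, we have $2\Gamma n_{j+1}\leq2^{2\Gamma n_j}$, and so $2\Gamma n_j\leq\exp_j(2\Gamma)$.

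(a) Choose an optimal schedule $\pi$ with as few finite waiting times as possible. Let $n\geq1$, and suppose that $n'$ is its smallest finite waiting time above $n$. Then $U=V^{\pi|n}$ differs from $V$. Hence $\T U\geq U$ and $\T U\neq U$, so $q^l_{a,x}(U)>U_x$ for some $a$, $x$ and $l$. We may take $l$ finite, because $q^l_{a,x}(U)\to q^\infty_{a,x}(U)$. Since $V\geq\T U$, Lemmas \ref{lem:gap} and \ref{lem:cut}(b) give
\[
B^2\gamma^{\Lambda(n)}\leq V_x-U_x\leq B^2\gamma^{n'} .
\]
Thus $n'\leq\Lambda(n)$. There are at most $L$ waiting times, so $\pi$ is $n_L$-bounded.

(b) By (a), $V$ is the componentwise maximum of the values of the $n_L$-bounded schedules, and can be computed exactly by enumeration. The answer to (A) is yes exactly when $q^\infty_{a,x}=V_x$, or $q^l_{a,x}-V_x$ vanishes for some finite $l\geq1$. The answer to (I) is yes exactly when $q^l_{a,x}-q^1_{a,x}$ is positive for no finite $l\geq1$. By Lemma \ref{lem:gap} with $U=V$, it suffices to examine $l\leq n_{L+1}$. The total time is polynomial in $S$, $(|A|(n_L+1))^L$ and $n_{L+1}$, which gives both upper bounds. Hardness is Theorem \ref{thm:hard}.

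(c) Suppose that $q^*_{a,x}=q^l_{a,x}>q^\infty_{a,x}$. By \eqref{eq:q}, \eqref{eq:B} and Lemma \ref{lem:gap},
\[
B\gamma^l\geq q^*_{a,x}-q^\infty_{a,x}\geq B^2\gamma^{n_{L+1}},
\]
so $l\leq n_{L+1}$. Whether or not $q^*_{a,x}>q^\infty_{a,x}$, the rational number $V_x-q^*_{a,x}$ therefore has denominator at most $B^{3Ln_L+n_{L+1}+1}\leq n_{L+2}$. Now let $N,\rho\geq n_{L+3}$, and suppose that $a$ is selected at $x$. Using \eqref{eq:err}, $C_0\leq B$ and $\gamma^N\leq B/N$, we find
\[
0\leq V_x-q^*_{a,x}\leq V_x-\max_b\hat u^1_{b,x}\leq\frac{2B^4}{n_{L+3}}<\frac1{n_{L+2}} .
\]
Hence $q^*_{a,x}=V_x$.
\end{proof}

\begin{rem}
The bounds in Theorem \ref{thm:upper} have the form $\exp_{L+O(1)}(S)$. The examples of Section \ref{sec:tower} have $S=O(L^2+\log D)$, so for large $D$ they give lower bounds of the form $\exp_{L-O(1)}(S)$. Together with Theorem \ref{thm:hard}, this determines the height of the tower up to an additive constant under Assumption \ref{ass:real}, for the waiting times, the truncation time, the penalty parameter and the running time. We have not optimised the constants. For models with non-real eigenvalues, we prove no upper bound on Problem \ref{prob:main}.
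\end{rem}

\begin{thebibliography}{99}

\bibitem{AAOW} S.~Akshay, T.~Antonopoulos, J.~Ouaknine and J.~Worrell. Reachability problems for Markov chains. \emph{Inform. Process. Lett.}, 115:155--158, 2015.

\bibitem{AF} R.~F. Anderson and A.~Friedman. Optimal inspections in a stochastic control problem with costly observations. \emph{Math. Oper. Res.}, 2:155--190, 1977.

\bibitem{BKNPS} N.~Balaji, S.~Kiefer, P.~Novotn\'y, G.~A. P\'erez and M.~Shirmohammadi. On the complexity of value iteration. In \emph{ICALP}, 2019. arXiv:1807.04920.

\bibitem{Bovy} E.~M. Bovy, C.~Probine, M.~Suilen, U.~Topcu and N.~Jansen. On the complexity gap between POMDPs and multi-environment POMDPs. arXiv:2610.15010, 2026.

\bibitem{CD} K.~Chatterjee and L.~Doyen. Stochastic processes with expected stopping time. arXiv:2104.07278, 2021.

\bibitem{HZ} Y.~Huang and Q.~Zhu. Self-triggered Markov decision processes. arXiv:2102.08571, 2021.

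\bibitem{JM} J.~P. Jones and Y.~V. Matiyasevich. Register machine proof of the theorem on exponential Diophantine representation of enumerable sets. \emph{J. Symbolic Logic}, 49:818--829, 1984.

\bibitem{KN} V.~Kapoor and J.~Nair. MDPs with a state sensing cost. arXiv:2505.03280, 2025.

\bibitem{MHC} O.~Madani, S.~Hanks and A.~Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. \emph{Artificial Intelligence}, 147:5--34, 2003.

\bibitem{Maz} S.~Mazzanti. Plain bases for classes of primitive recursive functions. \emph{Math. Log. Q.}, 48:93--104, 2002.

\bibitem{MUW} A.~G. Myasnikov, A.~Ushakov and D.~W. Won. Power circuits, exponential algebra, and time complexity. arXiv:1006.2570, 2010.

\bibitem{PT} C.~H. Papadimitriou and J.~N. Tsitsiklis. The complexity of Markov decision processes. \emph{Math. Oper. Res.}, 12:441--450, 1987.

\bibitem{PB} J.~Piribauer and C.~Baier. Positivity-hardness results on Markov decision processes. arXiv:2302.13675, 2023.

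\bibitem{Pla} D.~A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. \emph{Theoret. Comput. Sci.}, 31:125--138, 1984.

\bibitem{Put} E.~J. Putzer. Avoiding the Jordan canonical form in the discussion of linear systems with constant coefficients. \emph{Amer. Math. Monthly}, 73:2--7, 1966.

\bibitem{RT} C.~Reisinger and J.~Tam. Markov decision processes with observation costs: framework and computation with a penalty scheme. arXiv:2201.07908, version of December 2023.

\bibitem{RZ} C.~Reisinger and Y.~Zhang. A penalty scheme for monotone systems with interconnected obstacles: convergence and error estimates. \emph{SIAM J. Numer. Anal.}, 57, 2019. arXiv:1808.04747.

\bibitem{Sch} S.~Schmitz. Complexity hierarchies beyond Elementary. \emph{ACM Trans. Comput. Theory}, 8, 2016. arXiv:1312.5686.

\bibitem{WSK} S.~Winkelmann, C.~Sch\"utte and M.~von Kleist. Markov control processes with rare state observation: theory and application to treatment scheduling in HIV-1. \emph{Commun. Math. Sci.}, 12:859--877, 2014.

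\end{thebibliography}

\end{document}
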